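\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rvP}{\mathsf{P}}
\newcommand{\rvE}{\mathsf{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\bV}{\mathbf{V}}

\title{A Second-Order Max-Flow Min-Cut Theorem for Networks of Noisy Links with Return Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the second-order asymptotics of sending correlated sources to one or more sinks over a fixed network of independent discrete memoryless channels. Relays and cycles are allowed. Two conditions are imposed on each noisy link that leaves a tight cut. Its capacity-achieving inputs must all have the same dispersion, and it must have either output feedback or a return path that leaves no tight cut. The second condition always holds if there is one sink and every link has a reverse link of positive capacity. The optimal error probability converges to the probability that a certain last-passage functional of Brownian motions is negative, provided this functional has no atom at zero. The functional is a minimum over nested chains of tight cuts. For the Slepian-Wolf problem it reduces to the Gaussian formula of Tan and Kosut, but in general no formula of that kind is correct. For a line of $K$ identical links with reverse links, the Gaussian quantile in the normal approximation is replaced by a quantile of the largest eigenvalue of a $K\times K$ matrix from the Gaussian unitary ensemble. The achievability proof rests on a pipe theorem. With feedback of vanishing rate, a noisy channel can act as a bit pipe whose cumulative throughput follows its information density to within $o(\sqrt n)$ at all times.
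\end{abstract}

\section{Introduction}
The max-flow min-cut theorem is among the few results of network information theory that hold for every topology. Suppose that nodes are joined by independent discrete memoryless channels (DMCs). A message can then be multicast at any rate below the smallest cut capacity \cite{acly,syc}. Correlated sources can be delivered if the capacity of each cut exceeds the conditional entropy of the sources behind it \cite{han80,bs,ho,han11}. The Slepian-Wolf (SW) theorem \cite{sw} is the case of two noiseless links into one decoder.

These are first-order statements. For a single DMC with capacity $C$ and dispersion $V>0$, the largest number of messages at blocklength $n$ and error probability $\epsilon$ is known more precisely \cite{strassen,hayashi,ppv}:
\begin{equation}\label{eq:p2p}
\log M^*(n,\epsilon)=nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{equation}
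Tan and Kosut \cite{tk} asked what takes the place of $V$ in a network. For the SW problem they showed that it is a matrix. The probability of correct decoding tends to the probability that a Gaussian vector, with one coordinate for each tight constraint, lies in an orthant.

The natural guess for a general network is a Gaussian vector with one coordinate for each tight cut. This guess ignores causality. A relay can forward only what it has already received, so the times at which a link performs well matter, and not only its total. We show that the Gaussian vector has to be replaced by a Brownian motion, and the fixed cut by a cut that moves toward the sink during the block. With these two changes the cut-set bound is exact to second order for the networks described below.

\subsection{Summary of Main Results}
Call a cut \emph{tight} if its first-order constraint holds with equality, and call a link \emph{critical} if it leaves a tight cut. We use two conditions.
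\begin{itemize}
\item[(U)] For each critical DMC, all capacity-achieving inputs have the same dispersion.
\item[(R)] Each critical DMC either has output feedback, or has a directed path of non-critical links from its receiver to its sender.
\end{itemize}
Condition (U) holds when the capacity-achieving inputs are unique. Condition (R) holds in every single-sink network whose links all have reverse links (Proposition~\ref{prop}). The network is fixed as $n\to\infty$.
\begin{enumerate}
\item We define a random variable $\Gamma$, the \emph{second-order margin}. Under (U), the optimal error probability is asymptotically at least $\rvP(\Gamma<0)$. Under (U) and (R), it is asymptotically at most $\rvP(\Gamma\le0)$ (Theorem~\ref{thm:main}).
\item Under (U) and (R), this gives the exact $\sqrt n$ term of $\log M^*(n,\epsilon)$ for unicast and multicast, for all $\epsilon\in(0,1)$ (Corollary~\ref{cor:cast}). For a line of $K$ identical links with reverse links, the coefficient is a quantile of a random matrix eigenvalue (Corollary~\ref{cor:line}). It grows like $2\sqrt K$, whereas the orthant guess gives $\sqrt{2\ln K}$.
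\item Every DMC of positive capacity, with feedback of vanishing rate and common randomness, can carry a bit stream so that the numbers of bits read and delivered both stay within $n^{0.49}$ of an information density random walk (Theorem~\ref{thm:pipe}).
\end{enumerate}

\subsection{Related Work}
The second-order SW region is due to Tan and Kosut \cite{tk} and Nomura and Han \cite{nh}. Chen, Effros and Kostina \cite{cek} found the third-order term. Exact second-order results have recently appeared for multiple-access channels \cite{tanmac,wsr}, the Gaussian broadcast channel \cite{tanbc} and the Wyner-Ziv problem \cite{zhou}. None of these models contains a relay. For models with relays there are strong converses \cite{ft}, bounds on error exponents \cite{tanrelay}, one-shot achievability bounds \cite{ll}, and second-order bounds whose orders do not match \cite{ftrelay}. We know of no earlier exact second-order result for networks of general DMCs with arbitrary topology.

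The closest precedents concern erasure links. With acknowledgments, a line of erasure channels is a series of queues. Glynn and Whitt \cite{gw} obtained Brownian last-passage percolation as the limit of such queues. Baryshnikov \cite{bar} and Gravner, Tracy and Widom \cite{gtw} identified its law with that of a random matrix eigenvalue. For erasure channels with ideal feedback, the direct part of Corollary~\ref{cor:line} is essentially contained in these works. Coding and delay in packet erasure networks are studied in \cite{lun,dik}. In those models the receiver of a link knows at once how much it has learned. For a general DMC it does not, and Theorem~\ref{thm:pipe} is what removes this obstacle.

We borrow several tools. Random binning over a time-expanded graph comes from \cite{acly,ho}. Posterior matching is due to Horstein \cite{hor} and Shayevitz and Feder \cite{sf}, and its use with random rotations to Li and El Gamal \cite{leg}. Resolving a decoder's list through feedback goes back to Ahlswede \cite{ahl}. Using a free choice of the encoder to carry data is the bits-back idea \cite{fh}. The converse uses a change of measure in the manner of \cite{ppv,ft}. Wagner, Shende and Altu\u{g} \cite{wsa} showed that for a single channel, feedback can improve \eqref{eq:p2p} when (U) fails.

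\subsection{Paper Organization}
Section~\ref{sec:main} gives the model and the main theorem. Section~\ref{sec:cast} specializes it to a single message, and Section~\ref{sec:open} lists open problems. Section~\ref{sec:proofs} proves the pipe theorem and then the main theorem. The appendices contain the remaining proofs.

\subsection{Notation}
Logarithms are to base $2$. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$, and $\Rightarrow$ denotes convergence in law. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Constants in $O(\cdot)$ do not depend on $n$ or on the code.

For a DMC $W$ with capacity $C$, let $Q$ be the capacity-achieving output distribution and let $\iota(x;y)=\log[W(y|x)/Q(y)]$. Recall that $Q$ is unique, that it is positive on all reachable outputs, and that $D(W(\cdot|x)\|Q)\le C$ for all $x$. The dispersion of a capacity-achieving input $P$ is the variance of $\iota(X;Y)$ under $P\times W$.

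\section{Dispersion of Distributed Source Coding over a Noisy Network}\label{sec:main}

\subsection{Definitions}
A \emph{network} is a finite directed graph $(\calV,\calE)$ with a nonempty set $\calT\subset\calV$ of sinks. Every node has a directed path to every sink. Each link $e$ is of one of two kinds.
\begin{itemize}
\item It may be a DMC $W_e$ with finite alphabets and capacity $C_e>0$. Such a link may or may not have \emph{output feedback}, which shows its past outputs to its sender.
\item It may be a noiseless \emph{pipe} that carries $\lfloor t(C_e+L_e/\sqrt n)\rfloor$ bits in the first $t$ steps, where $C_e>0$ and $L_e\in\mathbb R$.
\end{itemize}
The noise is independent across links and steps, and independent of the sources. The network is \emph{two-way} if every link has some link in the opposite direction.

At time $0$, node $v$ holds a finite-valued, possibly constant, source $U_v$. The law of $U=(U_v)_{v\in\calV}$ depends on $n$. For $S\subset\calV$, the entropy density is $h_S=-\log p(U_S|U_{S^c})$. We assume that there are constants $H_S$ and a random vector $(Z_S)$ with
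\begin{equation}\label{eq:src}
\big((h_S-nH_S)/\sqrt n\big)_{S\subset\calV}\Rightarrow (Z_S)_{S\subset\calV}.
\end{equation}
For $n$ letters of a discrete memoryless multiple source, $H_S$ is the conditional entropy per letter. In that case $Z$ is centered Gaussian, and its covariance $\bV_{\rm src}$ is the entropy dispersion matrix of \cite{tk}. Independent uniform messages of $nR_v+\sqrt nL_v+o(\sqrt n)$ bits also satisfy \eqref{eq:src}, with constant $Z$.

By the chain rule, $h_S\le h_{S'}$ whenever $S\subset S'$. Hence
\begin{equation}\label{eq:mono}
S\subset S'\quad\Longrightarrow\quad H_S\le H_{S'},\ \text{ and }Z_S\le Z_{S'}\text{ a.s. if }H_S=H_{S'}.
\end{equation}

\begin{definition}
In a \emph{code of length $n$}, each node chooses its link inputs at step $i\le n$ as functions of its source and of what it observed before step $i$. After step $n$, each sink estimates $U$. Let $\epsilon_n^*$ be the least probability, over all codes, that some sink is wrong.
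\end{definition}

\begin{definition}
A \emph{cut} is a nonempty set $S\subset\calV$ that omits at least one sink. Let $\partial S$ be the set of links from $S$ to $S^c$, and let $C(S)=\sum_{e\in\partial S}C_e$. The cut is \emph{tight} if $C(S)=H_S$. A link is \emph{critical} if it lies in $\partial S$ for some tight $S$. A \emph{tight chain} is a sequence $S_1\subsetneq\dots\subsetneq S_m$, $m\ge1$, of tight cuts that all have the same capacity.
\end{definition}

Assume (U), and let $V_e$ be the dispersion of a critical DMC $e$. Let $B_e$ be a Brownian motion on $[0,1]$ with variance $V_e$ per unit time. These motions are independent of one another and of $Z$. For a critical pipe put $B_e(t)=L_et$. For a tight cut put $B_S=\sum_{e\in\partial S}B_e$. Then $(B_S)_S$ is a vector Brownian motion whose covariance is the \emph{cut dispersion matrix}
\begin{equation}
[\bV_{\rm cut}]_{S,S'}=\sum_{e\in\partial S\cap\partial S'}V_e,
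\end{equation}
where $V_e=0$ for pipes.

\begin{definition}
The \emph{second-order margin} is
\begin{equation}\label{eq:gamma}
\Gamma=\min_{\substack{\text{tight chains}\\ S_1\subsetneq\dots\subsetneq S_m}}\ \min_{0=t_0\le\dots\le t_m=1}\Big\{\sum_{j=1}^m\big[B_{S_j}(t_j)-B_{S_j}(t_{j-1})\big]-Z_{S_1}\Big\}.
\end{equation}
If no cut is tight, $\Gamma=+\infty$.
\end{definition}

\subsection{Main Results and Interpretation}
\begin{theorem}[Second-Order Max-Flow Min-Cut]\label{thm:main}
Assume \eqref{eq:src}, condition (U), and $H_S\le C(S)$ for every cut $S$. Then
\begin{equation}\label{eq:conv}
\liminf_{n\to\infty}\epsilon_n^*\ge\rvP(\Gamma<0).
\end{equation}
If (R) also holds, then
\begin{equation}\label{eq:ach}
\limsup_{n\to\infty}\epsilon_n^*\le\rvP(\Gamma\le0).
\end{equation}
\end{theorem}

\begin{proposition}\label{prop}
(a) Under the first-order condition of Theorem~\ref{thm:main}, every two-way network with one sink satisfies (R).

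(b) Assume (U). Suppose that for every tight chain, either $Z_{S_1}$ has no atoms or each $\partial S_j$ contains a link with $V_e>0$. Then $\rvP(\Gamma=0)=0$.
\end{proposition}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:prfmain} and Proposition~\ref{prop} in Appendix~\ref{app:cor}.

\subsubsection{Discussion of Theorem~\ref{thm:main}}
A term of \eqref{eq:gamma} describes a cut that sits at $S_j$ from time $nt_{j-1}$ to time $nt_j$. Everything the sink learns about $U_{S_1}$ beyond $U_{S_1^c}$ must cross this moving cut. This gives the converse.

The harder direction is to meet all these constraints with one causal code. The usual method is to decode packets at each relay. Roughly, packets of length $d$ cost order $d$ bits in waiting time, and even a constant overhead per packet costs order $n/d$ bits. The sum is at least of order $\sqrt n$, which is the scale we want to resolve. We therefore need relays that make reliable decisions quickly, with an overhead per decision that tends to zero. Theorem~\ref{thm:pipe} provides this.

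\subsubsection{Comparison with the Gaussian Orthant}
Suppose that the source is memoryless and that every tight chain has length one. Then $\Gamma\ge0$ means that $Z_S-B_S(1)\le0$ for all tight $S$. This is an orthant event for a Gaussian vector with covariance $\bV_{\rm src}+\bV_{\rm cut}$, restricted to the tight cuts.

The SW problem consists of two pipes into one sink. Nested cuts have different capacities, and (U) and (R) are vacuous. When $\Gamma$ has no atom at zero, we obtain
\[
1-\epsilon_n^*\to\rvP\Big(Z_S\le\sum_{j\in S}L_j\text{ for all tight }S\subset\{1,2\}\Big).
\]
This is the local result of \cite{tk,nh}, including the bivariate Gaussian at the corners. We do not recover the logarithmic remainder or the universality of \cite{tk}.

\section{Dispersion of Unicast and Multicast Networks}\label{sec:cast}

\subsection{Definitions}
In this section all links are DMCs. One node, not a sink, holds a uniform message, and all other sources are constant. Let $M^*(n,\epsilon)$ be the largest number of messages for which $\epsilon_n^*\le\epsilon$. Let $C$ be the least capacity of a cut containing the source node. The cuts that contain this node and have capacity $C$ are the \emph{minimum cuts}, and they are the tight cuts at rate $C$. Let $G$ be the right side of \eqref{eq:gamma} with $Z=0$, and define
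\[
q_\epsilon=\inf\{x:\rvP(G\le x)\ge\epsilon\}.
\]

\subsection{Main Results and Interpretation}
\begin{corollary}[Dispersion of a Multicast Network]\label{cor:cast}
Under (U) and (R), for every $\epsilon\in(0,1)$,
\begin{equation}
\log M^*(n,\epsilon)=nC+\sqrt n\,q_\epsilon+o(\sqrt n).
\end{equation}
Suppose further that the network is two-way, has one sink, and has $V_e>0$ on all critical links. If the minimum cut $S$ is unique, then $q_\epsilon=(\sum_{e\in\partial S}V_e)^{1/2}\,\Phi^{-1}(\epsilon)$. Otherwise $q_\epsilon$ is strictly smaller than the $\epsilon$-quantile of $\min_SB_S(1)$, where $S$ ranges over the minimum cuts.
\end{corollary}

In these two-way networks, then, the orthant guess is correct exactly when the orthant has dimension one.

Let $F_K$ be the distribution function of the largest eigenvalue in the Gaussian unitary ensemble (GUE). This is the law on $K\times K$ Hermitian matrices $\mathbf A$ with density proportional to $\exp(-\frac12\operatorname{tr}\mathbf A^2)$.

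\begin{corollary}[Dispersion of a Line Network]\label{cor:line}
Let node $0$ be the source and node $K$ the sink. For $0\le j<K$, join $j$ to $j+1$ by a copy of a DMC with capacity $C>0$ whose capacity-achieving inputs all have dispersion $V$. Join $j+1$ to $j$ by any DMC of positive capacity. For fixed $K$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:line}
\log M^*(n,\epsilon)=nC-\sqrt{nV}\,F_K^{-1}(1-\epsilon)+o(\sqrt n).
\end{equation}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. For $K=1$, \eqref{eq:line} has the form \eqref{eq:p2p}. For two hops,
\[
F_2(x)=\Phi(x)^2-x\varphi(x)\Phi(x)-\varphi(x)^2,
\]
and the orthant guess keeps only the first term. As $K\to\infty$, the theorem of Tracy and Widom \cite{tw} gives
\[
F_K^{-1}(1-\epsilon)=2\sqrt K+K^{-1/6}\big(F_{\rm TW}^{-1}(1-\epsilon)+o(1)\big),
\]
where $F_{\rm TW}$ is their law for the GUE. On a long line, the leading part of the coefficient is therefore independent of $\epsilon$. The quality of the reverse links does not enter \eqref{eq:line}.

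\section{Discussion and Open Problems}\label{sec:open}
Under (U) and (R), a network enters the second-order answer only through its tight cuts and one Brownian motion for each critical link. The dispersion matrix of \cite{tk} remains the right parameter, but it must be read as the covariance of a process.

Several cases lie outside this paper. When (R) fails we prove only \eqref{eq:conv}, and we do not claim that it is tight. This includes one-way lines without feedback, and two-way networks in which the two directions of a link are critical for different sinks. When (U) fails, the results of \cite{wsa} suggest a version of \eqref{eq:gamma} with controlled variances. Our remainder is only $o(\sqrt n)$ and the code is not designed for moderate $n$, so the third-order term is also left open.

\section{Proofs of the Pipe Theorem and the Main Theorem}\label{sec:proofs}

\subsection{A Preliminary Result}
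Fix a DMC $W$ with $C>0$ and a capacity-achieving input $P$. An \emph{information walk} is a random walk $I(t)$ with $I(0)=0$ whose i.i.d.\ steps have the law of $\iota(X;Y)$ under $P\times W$. These steps are bounded.

In a \emph{streaming protocol}, the two ends share common randomness. The sender reads an infinite bit string in order, and the receiver delivers estimates of these bits in order and irrevocably. Let $r(t)$ be the number of bits read to form the first $t$ channel inputs, and $d(t)$ the number delivered after $t$ steps. The protocol \emph{has lag $\Delta$} if the following holds when the string is i.i.d.\ uniform. There is an information walk $I$, determined by the string, the common randomness and the noise, such that w.h.p.\ all delivered bits are correct and
\begin{equation}\label{eq:lag}
I(t)-\Delta\le d(t)\le r(t)\le I(t)+\Delta\qquad(0\le t\le n).
\end{equation}

\begin{theorem}[Pipe Theorem]\label{thm:pipe}
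Let $s=\lfloor n^{0.096}\rfloor$. There is a streaming protocol with lag $n^{0.49}$ that uses only the following feedback. After each step whose index is a multiple of $s$, the receiver sends $O(s^{0.9}\log n)$ bits, which must reach the sender before the next such step.
\end{theorem}

We need two lemmas. The first is proved in Appendix~\ref{app:pm}.

\begin{lemma}\label{lem:pm}
With output feedback, there is a streaming protocol with lag $O(\log^2n)$.
\end{lemma}

\begin{lemma}[Padding]\label{lem:pad}
Let $(\pi_p)$ be i.i.d.\ uniform bits, independent of a random element $\omega$. In each of a bounded number of stages, select a new index $p$ and a bit $a$ as functions of $\omega$ and of the bits $\pi$ at previously selected indices. Set $\tilde\pi_p=\pi_p\oplus a$. At indices never selected, set $\tilde\pi_p=\pi_p$. Then $(\tilde\pi_p)$ is i.i.d.\ uniform and independent of $\omega$.
\end{lemma}
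\begin{proof}
For fixed $\omega$, only finitely many indices can ever be selected. On those coordinates the map $\pi\mapsto\tilde\pi$ can be inverted stage by stage. It is thus a bijection and preserves the uniform law.
\end{proof}

To \emph{pad} a protocol, we add a common random bit to each input bit when it is read, and remove it on delivery. In the analysis we stop selecting indices at the first failure, and the delivery of an unread position counts as a failure. By Lemma~\ref{lem:pad}, the protocol then sees a uniform string that is independent of all other randomness. This remains true when the data are produced adaptively.

\begin{proof}[Proof of Theorem~\ref{thm:pipe}]
Steps whose index is a multiple of $s$ are \emph{slow}, and all others are \emph{bulk}. A \emph{round} consists of $s^2$ consecutive steps, and a \emph{frame} of $s^3$ rounds. Put
\[
k=\lfloor s^3/2\rfloor,\quad b=\lceil2\log n\rceil,\quad N=s^{0.9},\quad\eta=s^{-0.4},\quad\ell=\lceil(s^5-s^4)C+k/2\rceil.
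\]
The bulk steps of a frame carry $\ell$ bits, slightly more than the receiver can decode. The slow steps of the next frame remove the ambiguity and waste only $O(\eta)$ bits in doing so.

\emph{Drawing digits}: Regard the input string as the binary expansion of $\Psi\in[0,1)$. The sender keeps an interval containing $\Psi$, initially $[0,1)$. To \emph{draw a digit of radix $q$}, it splits the interval into $q$ equal parts, keeps the part containing $\Psi$, and takes the index of that part as the digit. Let $D$ be the sum of $\log q$ over all draws up to and including the current one. The sender computes the digit from the first $\lceil D+4\log n\rceil$ bits of $\Psi$. When the receiver knows an initial sequence of digits and radices with sum $D'$, it delivers the first $\max\{0,\lfloor D'-4\log n\rfloor\}$ bits of the left endpoint of the corresponding interval.

\emph{Slow steps}: On these steps we run the padded protocol of Lemma~\ref{lem:pm} and feed back every output. Both ends therefore know how many positions of the slow stream have been delivered. By Lemma~\ref{lem:pm} and Hoeffding's inequality, w.h.p.\ this protocol succeeds and its walk rises by at least $Cs/2$ in every round. Assume this from now on.

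In each of the first $k+b$ rounds of every frame except the first, the sender inserts one \emph{answer bit} into the slow stream. Its position is $\lceil\log^3n\rceil$ beyond the number of positions delivered at the start of the round. That position has not yet been read, and it is delivered by the end of the round.

All other positions are filled from a queue of binary digits drawn from $\Psi$. Just before the first slow step of each frame, the sender draws digits until exactly $c_0s^4$ queue digits are undelivered. Here $c_0$ is an integer larger than every step of the walk. The queue then never runs out, and each queue digit is delivered within $O(1)$ frames.

\emph{Bulk steps}: For each frame and each \emph{word} $\mu\in\{0,1\}^\ell$, the common randomness contains three independent items. They are a codeword of length $s^5-s^4$ with i.i.d.\ letters of law $P$, a uniform \emph{check string} $g(\mu)\in\{0,1\}^k$, and a uniform \emph{tag} of $\lceil3\log n\rceil$ bits. At the start of the frame, the sender draws a digit $\mu^*$ of radix $2^\ell$ and sends its codeword on the bulk steps.

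At the end of the frame, the receiver computes for each word the sum $\iota(\mu)$ of the information densities between its codeword and the bulk outputs. Set
\[
\tau(\mu)=\lceil\ell-\iota(\mu)-\log N\rceil,\qquad w(\mu)=2^{\iota(\mu)-\ell+\tau(\mu)},\qquad q(\mu)=\Big\lfloor\frac{2^bw(\mu)}{1+\eta}\Big\rfloor.
\]
A word is \emph{admissible} if $\iota(\mu)$ is finite and $0\le\tau(\mu)\le k$. For such a word, $1/N\le w(\mu)<2/N$.

\emph{Resolution}: Let $a_1,\dots,a_{k+b}$ be the answer bits of the next frame. For $j=0,\dots,k$, once it knows $a_1,\dots,a_j$, the receiver \emph{announces} every admissible word with $\tau(\mu)=j$ whose check string begins with $a_1,\dots,a_j$. An announcement consists of the tag of $\mu$ and a range of $q(\mu)$ consecutive, previously unassigned integers in $\{1,\dots,2^b\}$. It is fed back together with the last slow output of the round.

Until its tag is announced, the sender answers with successive bits of $g(\mu^*)$. After that it fills the rest of $a_1,\dots,a_k$ with newly drawn binary digits. It then draws a digit of radix $q(\mu^*)$, which selects an integer in its own range, and sends this integer as $a_{k+1},\dots,a_{k+b}$. The integer reveals $\mu^*$ and the last digit. The receiver then knows $\tau(\mu^*)$, and so it also knows the $k-\tau(\mu^*)$ binary digits.

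\emph{Analysis of error probability}: By Lemma~\ref{lem:pad}, the variables of the slow protocol are independent of $\Psi$, the bulk codebooks and the bulk noise. Condition on them. Consider the ideal run, in which digits are computed from the exact $\Psi$ and the sender uses the true $\tau(\mu^*)$ and $q(\mu^*)$ regardless of tags. In this run no radix depends on the items of a wrong word. The real run coincides with the ideal run and decodes correctly unless one of the following events occurs.
\begin{enumerate}
\item \emph{Some $\mu^*$ is not admissible.} This requires $|\iota(\mu^*)-(s^5-s^4)C|>k/4$. By Hoeffding's inequality its probability is $e^{-\Omega(s)}$ per frame.

\item \emph{The words announced in some frame have total weight above $1+\eta$.} Fix $\mu^*$, its items, the bulk outputs and $a_1,\dots,a_k$. An admissible wrong word is announced with probability $2^{-\tau(\mu)}$ given its codeword. Hence
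\[
\rvE\big[w(\mu)\mathbf 1\{\mu\text{ announced}\}\big]\le\rvE\big[2^{\iota(\mu)-\ell}\big]=2^{-\ell}.
\]
The contributions of the wrong words are independent, lie in $[0,2/N]$, and have total mean at most $1$. By the Chernoff bound, their sum exceeds $1+\eta/2$ with probability at most $e^{-\eta^2N/24}=e^{-s^{0.1}/24}$. The true word adds less than $2/N\le\eta/2$. Outside this event the ranges fit into $\{1,\dots,2^b\}$, and at most $2N$ words are announced per frame. The feedback is then within the stated budget.

\item \emph{An announced wrong word has the tag of $\mu^*$.} With at most $2N$ announcements, this has probability at most $2Nn^{-3}$ per frame.

\item \emph{Truncation causes an error.} Each radix is determined by earlier digits and by variables independent of $\Psi$. So after each of the $O(n)$ draws, $\Psi$ is uniform on the current interval. W.h.p.\ it always lies at least $n^{-3}2^{-D}$ from both endpoints, and then the sender's digits are right. W.h.p.\ the first $O(n)$ bits of $\Psi$ also contain no constant run of length $\lceil3\log n\rceil$, and then the delivered bits are right.
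\end{enumerate}
The total probability of these events is $o(1)$.

\emph{Throughput}: Let $I(t)$ be the sum of the slow walk and the bulk information densities up to time $t$. (After a failure, continue the bulk steps with any fixed word.) Each frame uses a fresh codebook, so $I$ is an information walk. The word, the binary digits and the last digit belonging to one frame contribute to $D$ the amount
\begin{equation}\label{eq:balance}
\ell+\big(k-\tau(\mu^*)\big)+\log q(\mu^*)=\iota(\mu^*)+(k+b)-O(\eta).
\end{equation}
The term $k+b$ cancels the positions that the answers take from the slow stream. Therefore, at time $t$,
\[
D=I(t)+O\big(s^5+\eta n/s^5\big)=I(t)+O(n^{0.482}).
\]
The order of the draws is fixed by the protocol, and the receiver learns each digit and its radix within $O(1)$ frames. Thus $0\le D-D'\le O(s^5)$, and \eqref{eq:lag} holds with $\Delta=n^{0.49}$ for large $n$.
\end{proof}

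\subsection{Proof of the Second-Order Max-Flow Min-Cut Theorem (Theorem~\ref{thm:main})}\label{sec:prfmain}
A \emph{moving cut} $\sfD$ consists of cuts $S_1\subsetneq\dots\subsetneq S_m$, not necessarily tight, and integers $0=t_0\le\dots\le t_m=n$. The number of moving cuts is polynomial in $n$. For processes $A_e(t)$ indexed by links, write
\[
A(\sfD)=\sum_{j=1}^m\sum_{e\in\partial S_j}\big[A_e(t_j)-A_e(t_{j-1})\big].
\]

\subsubsection{Achievability}
We use common randomness. Fixing its best value at the end gives a deterministic code. Put $\Delta=n^{0.49}$.

\emph{Link codes}: Choose $\delta>0$ so that $2\delta<C_e$ for all links, and $2\delta|\calE|<C(S)-H_S$ for all cuts that are not tight. On each non-critical DMC use block codes of length $\lceil\log^2n\rceil$ and rate $C_e-\delta$, with maximal error probability $2^{-\Omega(\log^2n)}$. At a cost of $o(1)$ in error probability, we may treat all non-critical links as noiseless.

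On each non-critical link reserve rate $\delta$ for feedback. This suffices to carry all the feedback messages of Theorem~\ref{thm:pipe} along the return paths of (R) in $O(s^{0.9}\log n)=o(s)$ steps. If a link has output feedback, its sender computes these messages itself. On each critical DMC run the padded protocol of Theorem~\ref{thm:pipe}, and let $I_e$ be its walk.

Let $c_e=C_e$ for critical DMCs, $c_e=C_e+L_e/\sqrt n$ for critical pipes, and $c_e=C_e-2\delta$ for non-critical links. In the last two cases put $I_e(t)=c_et$. Every link now carries a stream with counts $r_e,d_e$ that satisfy \eqref{eq:lag} w.h.p. By Lemma~\ref{lem:pad}, the variables of the link protocols are independent across links. They are also independent of $U$ and of the hash functions below.

\emph{Schedules}: The sinks do not know the counts $r_e,d_e$ of distant links. We replace the counts by approximations that have short descriptions. Let $T=\lceil n^{0.9}\rceil$. For $jT<t\le(j+1)T$, put
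\[
\tilde\alpha_e(t)=\lceil r_e(jT)+c_e(t-jT)+3\Delta\rceil,\qquad
\tilde\beta_e(t)=\lfloor d_e(jT)+c_e(t-jT)-3\Delta\rfloor,
\]
and let both be $0$ at $t=0$. Let $\alpha_e,\beta_e$ be their running maxima. The sender knows $\alpha_e(t)$, and the receiver knows $\beta_e(t)$, before step $t$. By Hoeffding's inequality, w.h.p.\ $|I_e(t')-I_e(t)-c_e(t'-t)|\le\Delta$ whenever $0\le t'-t\le T$. Together with \eqref{eq:lag}, this gives
\begin{equation}\label{eq:sched}
I_e-8\Delta\le\beta_e\le d_e\le r_e\le\alpha_e\le I_e+8\Delta.
\end{equation}
Call $\sigma=(\alpha_e,\beta_e)_{e\in\calE}$ the \emph{schedule}. Let $\Sigma$ be the set of schedules with $\beta_e\le\alpha_e$ that arise from integers $r_e(jT),d_e(jT)\in[0,n^2]$. Then $\log|\Sigma|=O(n^{0.1}\log n)$.

\emph{Encoding}: The \emph{record} $K_v(t)$ of node $v$ consists of $t$, of $U_v$, and, for each incoming link $e$, of the values $\beta_e(0),\dots,\beta_e(t)$ and the first $\beta_e(t)$ bits of its stream. For each link $e$ and position $p$, let $f_{e,p}$ be an independent, uniformly random function from records to $\{0,1\}$. If $e$ leaves $v$ and $\alpha_e(t-1)<p\le\alpha_e(t)$, then bit $p$ on $e$ is $f_{e,p}(K_v(t-1))$. By \eqref{eq:sched}, every bit is available when it is needed. Given the functions $f$, any source value $u'$ and any $\sigma'\in\Sigma$ determine all the records recursively.

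\emph{Decoding}: Each sink outputs a most probable $u'$ for which some $\sigma'\in\Sigma$ reproduces its record at time $n$.

\emph{Analysis of error probability}: Condition on $U=u$ and on link variables for which the protocols succeed and \eqref{eq:sched} holds. A sink can err only if its final record is reproduced by some $(u',\sigma')$ with $u'\ne u$ and $p(u')\ge p(u)$.

For such a pair, let $\theta_v$ be the first time at which the records of $v$ differ in the two runs, with $\theta_v=n+1$ if they never differ. The sets $\{v:\theta_v\le t\}$ increase with $t\le n$ and omit the sink. Their distinct values and jump times form a moving cut $\sfD$ with $S_1=\{v:u'_v\ne u_v\}$.

Fix $(u',\sigma')$ and a possible value of $(\theta_v)$. For each link $e=(v,w)$ with $\theta_v<\theta_w$, consider the positions $p$ with $\alpha_e(\theta_v)<p\le\beta_e(\theta_w-1)$. If this value of $(\theta_v)$ occurs, the two runs evaluate $f_{e,p}$ at different records, and yet they obtain the same bit. Reveal the hash values of both runs in time order. When the second evaluation of $f_{e,p}$ is revealed, such a coincidence has conditional probability at most $1/2$. By \eqref{eq:sched}, the number of these pairs $(e,p)$ is at least $I(\sfD)-17|\calE|\Delta$.

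At most $2^{h_{S_1}}$ values $u'$ agree with $u$ outside $S_1$ and have $p(u')\ge p(u)$. The conditional error probability is therefore at most
\begin{equation}\label{eq:union}
|\calT|\,(n+2)^{|\calV|}\,|\Sigma|\;2^{-\sqrt n\,\Gamma_n+17|\calE|\Delta},\qquad
\Gamma_n:=\min_{\sfD}\frac{I(\sfD)-h_{S_1}}{\sqrt n}.
\end{equation}
Hence $\epsilon_n^*\le\rvP(\Gamma_n\le x)+o(1)$ for every $x>0$.

\emph{Passage to the limit}: By Donsker's theorem and the Skorokhod representation, we may assume that the convergence in \eqref{eq:src} is almost sure, and that $(I_e(\lfloor nt\rfloor)-ntC_e)/\sqrt n\to B_e(t)$ uniformly for all critical links. We claim that $\liminf\Gamma_n\ge\Gamma$.

Suppose that the lower limit is less than $+\infty$. Take a subsequence attaining it on which the minimizing sets $S_1,\dots,S_m$ are fixed and each $t_j/n$ converges. Let $\bar C(S)$ be $C(S)$ reduced by $2\delta$ for each non-critical link of $\partial S$. Then
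\[
\Gamma_n=\sum_j\big(\bar C(S_j)-H_{S_1}\big)\frac{t_j-t_{j-1}}{\sqrt n}
+\sum_j\sum_{\substack{e\in\partial S_j\\ \text{critical}}}\Big[B_e\Big(\frac{t_j}n\Big)-B_e\Big(\frac{t_{j-1}}n\Big)\Big]-Z_{S_1}+o(1).
\]
By \eqref{eq:mono} and the choice of $\delta$, each coefficient $\bar C(S_j)-H_{S_1}$ is nonnegative. It vanishes only if $S_j$ is tight and has capacity $H_{S_1}$. Segments with a positive coefficient must have length $o(n)$, so their Brownian increments tend to zero. The remaining sets form a tight chain, and its first set $S'$ satisfies $Z_{S_1}\le Z_{S'}$ by \eqref{eq:mono}. Dropping the first sum proves the claim.

By Fatou's lemma, $\limsup\epsilon_n^*\le\rvP(\Gamma\le x)$. Letting $x\downarrow0$ gives \eqref{eq:ach}. \hfill$\square$

\subsubsection{Converse}
We may assume that some cut is tight. Fix a sequence of codes, and let $\calC$ be the event that all sinks are correct. For a DMC put $J_e(t)=\sum_{i\le t}\iota_e(X_{e,i};Y_{e,i})$. For a pipe let $J_e(t)$ be the number of bits carried by time $t$. This is the same quantity for a noiseless channel with uniform $Q_e$.

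\emph{Step 1: A bound for each moving cut.} Say that use $i$ of link $e$ \emph{crosses} $\sfD$ if $e\in\partial S_j$ and $t_{j-1}<i\le t_j$ for some $j$. Let $\rvP'$ be the law obtained by running the same code when each crossing use outputs an independent symbol of law $Q_e$. On the support of $\rvP$ we have $d\rvP/d\rvP'=2^{J(\sfD)}$.

Under $\rvP'$, for $i\le t_j$, everything observed up to step $i$ by nodes outside $S_j$ is a function of $U_{S_1^c}$ and of noise independent of $U$. This follows by induction on $i$, because the cuts are nested. Each new observation is either a crossing output or the output of a link whose sender is outside the current cut. The latter case includes output feedback.

Some sink lies outside $S_m$. Given the noise and $U_{S_1^c}$, its estimate is fixed, so the conditional $\rvP'$-mean of $\mathbf 1_{\calC}2^{h_{S_1}}$ is at most $1$. Thus, for every event $\calA$ determined by the crossing outputs,
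\begin{equation}\label{eq:com}
\rvE\big[\mathbf 1_{\calC\cap\calA}\,2^{h_{S_1}-J(\sfD)}\big]\le\rvP'(\calA).
\end{equation}
By Markov's inequality and the union bound, the following holds on $\calC$ outside an event of probability $o(1)$:
\begin{equation}\label{eq:allcuts}
J(\sfD)\ge h_{S_1}-\log^2n\quad\text{for every moving cut }\sfD.
\end{equation}

\emph{Step 2: The code cannot steer the variances.} For a critical DMC write
\[
J_e(t)=tC_e-R_e(t)+M_e(t),\qquad R_e(t)=\sum_{i\le t}\big[C_e-D(W_e(\cdot|X_{e,i})\|Q_e)\big].
\]
Then $R_e$ is nondecreasing. Also $M_e$ is a martingale with bounded increments for the filtration generated by $U$ and all link outputs. Its predictable variation is $\langle M_e\rangle_t=\sum_{i\le t}v_e(X_{e,i})$, where $v_e(x)$ is the variance of $\iota_e(x;Y)$ under $W_e(\cdot|x)$. For a critical pipe put $R_e=0$ and $M_e(t)=J_e(t)-tC_e=L_et/\sqrt n+O(1)$.

Let $e\in\partial S$ be a DMC, with $S$ tight, and let $\sfD$ stay at $S$ throughout. W.h.p.\ $|h_S-nC(S)|+|M(\sfD)|\le n^{0.6}$, and then $J(\sfD)-h_S\le n^{0.6}$. If \eqref{eq:allcuts} holds as well, then $R_e(n)\le2n^{0.6}$.

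Let $\calA$ be the event that, for some $t$ and $y$, the number of outputs $y$ on $e$ up to time $t$ differs from $tQ_e(y)$ by more than $n^{0.9}$. Hoeffding's inequality gives $\rvP'(\calA)\le e^{-n^{0.8}}$ for large $n$. By \eqref{eq:com}, $\rvP(\calC\cap\calA)\le2^{n^{0.6}}e^{-n^{0.8}}+o(1)\to0$.

Let $\nu_t(x)$ be $1/n$ times the number of inputs $x$ on $e$ up to time $t$. By Azuma's inequality, w.h.p.\ the output counts are within $n^{0.9}$ of $n\sum_x\nu_t(x)W_e(y|x)$ for all $t$ and $y$. So on $\calC$, outside an event of probability $o(1)$, we have for all $t\le n$
\[
\sum_x\nu_t(x)\big[W_e(\cdot|x)-Q_e\big]=O(n^{-0.1}),\qquad
\sum_x\nu_t(x)\big[C_e-D(W_e(\cdot|x)\|Q_e)\big]=O(n^{-0.4}).
\]
A nonnegative vector $\nu$ that makes both left sides zero is a multiple of a capacity-achieving input. By (U), it satisfies $\sum_x\nu(x)[v_e(x)-V_e]=0$. By compactness there is a deterministic sequence $\delta_n\to0$ such that, on the same event,
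\begin{equation}\label{eq:qv}
|\langle M_e\rangle_t-tV_e|\le\delta_nn\quad\text{for all }t\le n\text{ and all critical DMCs }e.
\end{equation}

\emph{Step 3: Passage to the limit.} Let $\tilde M$ follow $M$ up to the first time at which \eqref{eq:qv} fails. After that time, give its DMC coordinates fresh, independent, bounded, centered increments of variance $V_e$. These coordinates are martingales with bounded increments. Their predictable variations are within $\delta_nn+O(1)$ of $tV_e$ on every sample path. Their predictable covariations vanish, because the links have independent noise.

The martingale functional central limit theorem \cite[Thm.~7.1.4]{ek} states that, under these conditions, $\tilde M_e(\lfloor n\,\cdot\rfloor)/\sqrt n$ converge jointly to independent Brownian motions with variances $V_e$. This applies conditionally on $U=u_n$ for every sequence $u_n$ of possible values. Hence the convergence holds jointly with \eqref{eq:src}, and the limits are independent.

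If the sets of $\sfD$ form a tight chain, then $J(\sfD)\le nH_{S_1}+M(\sfD)$. By \eqref{eq:allcuts} and \eqref{eq:qv}, on $\calC$ outside an event of probability $o(1)$,
\[
\min_{\sfD\text{ on a tight chain}}\frac{\tilde M(\sfD)-(h_{S_1}-nH_{S_1})}{\sqrt n}\ge-\frac{\log^2n}{\sqrt n}.
\]
The functional in \eqref{eq:gamma} is Lipschitz in the supremum norm, so the left side converges in law to $\Gamma$. Therefore $\limsup\rvP(\calC)\le\rvP(\Gamma\ge0)$, which is \eqref{eq:conv}. \hfill$\square$

\appendices
\section{Proofs of Proposition~\ref{prop} and the Corollaries}\label{app:cor}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) For any $S,S'\subset\calV$, put $A=S^c$ and $A'=S'^c$. Then
\[
2^{h_S+h_{S'}-h_{S\cap S'}-h_{S\cup S'}}=\frac{p(U_A)\,p(U_{A'})}{p(U_{A\cup A'})\,p(U_{A\cap A'})},
\]
and the right side has mean at most $1$. Markov's inequality and \eqref{eq:src} give $H_S+H_{S'}\le H_{S\cap S'}+H_{S\cup S'}$. Counting links gives
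\begin{equation}\label{eq:sub}
C(S)+C(S')=C(S\cap S')+C(S\cup S')+c,
\end{equation}
where $c$ is the total capacity of the links between $S\setminus S'$ and $S'\setminus S$, in both directions.

Let $S,S'$ be tight. With one sink, $S\cup S'$ is a cut, and $S\cap S'$ is a cut or is empty. The first-order condition then forces $c=0$. If a link $(v,w)$ left $S$ and a link $(w,v)$ left $S'$, we would have $c>0$. So the reverse of a critical link is non-critical, and it serves as a return path.

(b) There are finitely many chains, so it suffices to show that the inner minimum in \eqref{eq:gamma} has no atoms for each chain. If $Z_{S_1}$ has no atoms, this follows from independence. Otherwise, Gaussian regression on $\xi=\sum_{e:V_e>0}B_e(1)$ gives $B_e(t)=B_e'(t)+t\xi V_e/\sum_fV_f$, with $B'$ independent of $\xi$. Given $B'$ and $Z$, every term of the minimum is affine in $\xi$, with slope bounded below by a positive constant. The minimum is thus strictly increasing in the Gaussian variable $\xi$.
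\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cast}]
For a message with $\lceil2^{nC+\sqrt nL}\rceil$ values, $\Gamma=G-L$. If $L<q_\epsilon$, then $\rvP(G\le L)<\epsilon$, and \eqref{eq:ach} gives codes for all large $n$.

The variable $G$ is a continuous function of a Gaussian process whose support is a linear space. Hence the support of $G$ is an interval, and $\rvP(G<L)>\epsilon$ for every $L>q_\epsilon$. Then \eqref{eq:conv} excludes codes of this size for large $n$. It also excludes larger codes, since discarding the worst messages does not increase the average error. This proves the expansion. If the minimum cut $S$ is unique, then $G=B_S(1)$.

Now suppose that there are two minimum cuts. By \eqref{eq:sub}, their intersection and union are minimum cuts $S\subsetneq S'$. The network is connected and two-way, so some link $e$ lies in exactly one of $\partial S$ and $\partial S'$. Let $x$ be the $\epsilon$-quantile of $G_0=\min_{S''}B_{S''}(1)$. Since $G_0$ has no atoms, $\rvP(G_0<x)=\epsilon$.

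Choose continuous paths whose endpoints make $G_0>x$. Then change the value of the path of $e$ at time $1/2$, keeping the endpoints, until the chain $(S,S')$ with $t_1=1/2$ has value below $x$. The set $\{G<x<G_0\}$ is thus open and nonempty, and it has positive Wiener measure. Since $G\le G_0$, we get $\rvP(G<x)>\epsilon$. Hence $q_\epsilon<x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
The minimum cuts are the sets $\{0,\dots,j\}$ with $0\le j<K$, and (R) holds by Proposition~\ref{prop}. By the symmetry of Brownian motion, $G$ has the law of $-\sqrt V\,\Lambda_K$, where
\[
\Lambda_K=\max_{0=t_0\le\dots\le t_K=1}\sum_{j=1}^K\big[\mathsf B_j(t_j)-\mathsf B_j(t_{j-1})\big]
\]
for independent standard Brownian motions $\mathsf B_j$. The theorem of \cite{bar,gtw} states that $\Lambda_K$ has distribution function $F_K$. Now apply Corollary~\ref{cor:cast}.
\end{proof}

\section{Proof of Lemma~\ref{lem:pm}}\label{app:pm}
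Restrict the input alphabet to the support of $P$, and merge letters whose rows of $W$ are equal. At least two letters remain, since $C>0$. Partition $[0,1)$ into intervals of lengths $P(x)$, and let $x(\theta)$ be the letter whose interval contains $\theta\bmod1$. For $Q(y)>0$ and $\theta\in\mathbb R$, put
\[
F_y(\theta)=\int_0^\theta\frac{W(y|x(u))}{Q(y)}\,du,\qquad F_y^{-1}(u)=\inf\{\theta:F_y(\theta)\ge u\}.
\]
Both maps are nondecreasing and commute with integer shifts.

\emph{The ideal process}: Let $\Theta_0\in[0,1)$ have the input string as its binary expansion. Let $\zeta_i$ be common i.i.d.\ uniform variables on $[0,1)$. Define
\[
X_i=x(\Theta_{i-1}+\zeta_i),\qquad\Theta_i=F_{Y_i}(\Theta_{i-1}+\zeta_i),\qquad I(t)=\sum_{i\le t}\iota(X_i;Y_i),
\]
where $Y_i$ is the channel output for $X_i$. Because $\zeta_i$ is fresh, the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P\times W$. So $I$ is an information walk.

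On $[0,1]$, $F_y$ is the posterior distribution function of a uniform point given the output $y$. By induction, the pairs $(\zeta_i,Y_i)$ are i.i.d.\ with law $\mathrm{Unif}\times Q$, and $\Theta_t\bmod1$ is uniform and independent of $(\zeta_i,Y_i)_{i\le t}$. Almost surely, $\Theta_{i-1}=F_{Y_i}^{-1}(\Theta_i)-\zeta_i$.

Three properties hold w.h.p.
\begin{enumerate}
\item For every $i\le n$, the point $(\Theta_{i-1}+\zeta_i)\bmod1$ is at least $n^{-3}$ from the interval endpoints.
\item We have $I(i)\le I(t)+3\log n$ for all $i\le t\le n$. This follows from the maximal inequality for the supermartingale $2^{I(i)-I(t)}$, $t\ge i$.
\item The first $O(n)$ bits of $\Theta_0$ contain no constant run of length $\lceil3\log n\rceil$.
\end{enumerate}
The first two properties give the following \emph{linearity property}, by induction on $i$. Suppose $|\theta_0-\Theta_0|\le n^{-7}2^{-I(t)}$, and put $\theta_i=F_{Y_i}(\theta_{i-1}+\zeta_i)$. Then for $i\le t$,
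\[
\theta_i-\Theta_i=2^{I(i)}(\theta_0-\Theta_0),\qquad|\theta_i-\Theta_i|\le n^{-4}.
\]
Moreover, for $i\le t$ with $i<n$, the points $\theta_i+\zeta_{i+1}$ and $\Theta_i+\zeta_{i+1}$ lie in the interior of the same interval.

\emph{The sender}: Before step $t+1$ it reads $\lceil\max_{i\le t}I(i)+7\log n\rceil$ bits and runs the recursion from the truncated point. By linearity it sends $X_{t+1}$, so the real and ideal processes agree.

\emph{A contraction estimate}: For $\rho\in[0,1]$, let $\rho'=F_Y^{-1}(\xi+\rho)-F_Y^{-1}(\xi)$, where $\xi$ is uniform on $[0,1)$ and $Y\sim Q$ is independent of $\xi$. Then $\rho'\in[0,1]$ and $\rvE\rho'=\rho$. Put $\psi(\rho)=\sqrt{\rho(1-\rho)}$. We claim that for some $\gamma<1$,
\begin{equation}\label{eq:contract}
\rvE\,\psi(\rho')\le\gamma\,\psi(\rho)\qquad\text{for all }\rho\in[0,1].
\end{equation}
The endpoints are trivial. The ratio $\rvE\psi(\rho')/\psi(\rho)$ is continuous on $(0,1)$ and symmetric about $1/2$.

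Suppose that the ratio equals $1$ at some $\rho\in(0,1)$. Strict concavity of $\psi$ then forces $\rho'=\rho$ almost surely. Every density $W(y|x(\cdot))/Q(y)$ is then invariant under rotation by $\rho$. Since the rows of $W$ are distinct, $x(\theta+\rho)=x(\theta)$ almost everywhere. This is impossible, because a proper arc is not invariant under a nontrivial rotation.

As $\rho\to0$, the interval $[\xi,\xi+\rho]$ contains a breakpoint of $F_Y^{-1}$ with probability $O(\rho)$. Otherwise $\rho'=\rho\,Q(Y)/W(Y|X)$, where $X=x(F_Y^{-1}(\xi))$ and $(X,Y)\sim P\times W$. The upper limit of the ratio is therefore at most $\sum_{x,y}P(x)\sqrt{W(y|x)Q(y)}<1$. Compactness now gives \eqref{eq:contract}.

\emph{The receiver}: Let $\kappa=\lceil\log^2n\rceil$. At time $t>\kappa$, the receiver sets $\Xi_t=0$ and computes $\Xi_{i-1}=F_{Y_i}^{-1}(\Xi_i)-\zeta_i$ for $i=t,\dots,1$.

Let $\rho_i=\Theta_i-\lfloor\Theta_t\rfloor-\Xi_i$, which lies in $[0,1]$. For $i<t$, the variables $\rho_t,\dots,\rho_i$ are functions of $\Theta_t\bmod1$, of $Y_{i+1},\dots,Y_t$ and of $\zeta_{i+2},\dots,\zeta_t$. Given these, $\Xi_i\bmod1$ is uniform because of $\zeta_{i+1}$, and $Y_i$ is independent with law $Q$. So $\rho_{i-1}$ is obtained from $\rho_i$ by the transition in \eqref{eq:contract}, and
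\[
\rvE\,\psi(\rho_{t-\kappa})\le\gamma^{\kappa-1}.
\]
By Markov's inequality and the union bound, w.h.p.\ for every $t$ the point $\Xi_{t-\kappa}$ is within $n^{-7}$ of $\Theta_{t-\kappa}$ modulo $1$.

By linearity, a point this close to $\Theta_{t-\kappa}$ is the image of a point within $n^{-7}2^{-I(t-\kappa)}$ of $\Theta_0$. Each map is strictly increasing near that trajectory, so the preimage is unique. Hence $\Xi_0$ is within $n^{-7}2^{-I(t-\kappa)}$ of $\Theta_0$ modulo $1$, and $x(\Xi_{i-1}+\zeta_i)=X_i$ for $i\le t-\kappa$.

The receiver can thus compute $I(t-\kappa)$. It delivers those of the first $\lfloor I(t-\kappa)\rfloor$ bits of $\Xi_0\bmod1$ that it has not yet delivered. They are correct by the third property. The second property and the boundedness of the steps of $I$ give \eqref{eq:lag} with $\Delta=O(\log^2n)$. \hfill$\square$

\end{document}
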